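# The Price of a Gaussian Actor in Behavior-Consistent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hussing et al. (2026) control the KL divergence between Boltzmann policies from different training runs by tying temperature to critic disagreement. They then apply this idea to tanh-squashed Gaussian actors. We determine how much of the guarantee such actors can keep. We study a one-state problem with $d$-dimensional actions, whose reward lies in a known $m$-parameter linear family of Lipschitz functions. The goal is loss $\varepsilon$ and expected cross-run KL divergence $\kappa$, both sufficiently small.

For concave rewards, Boltzmann policies reach this goal with order $\kappa^{-1}\varepsilon^{-2}$ noisy samples. When $d>m$, mixtures of $K\le m+1$ squashed Gaussians have worst-case sample complexity
$$\kappa^{-1}\varepsilon^{-4+2(K-1)/m}\ \ \text{(diagonal covariance)},\qquad \kappa^{-1}\varepsilon^{-3+(K-1)/m}\ \ \text{(full covariance)},$$
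up to constants depending on $d,m,K$ and a factor of at most $\log^3(1/\varepsilon)$. Without concavity, $m$ components can fail at every sample size, while $m+1$ components recover the exponent 2. The lower bounds hold for all learners, and so for every temperature schedule.

## 1 Introduction

Two runs of a reinforcement learning (RL) algorithm can earn the same return and still act differently. Hussing et al. (2026) formalize this problem as *behavior-consistent RL*. Their Theorem 4.1 shows that Boltzmann policies over finitely many actions stay close in KL divergence when the temperature is proportional to the disagreement between their critics. Their algorithm, QED, applies this principle in continuous control, where the actor is a diagonal Gaussian passed through $\tanh$.

We ask whether any algorithm can give that actor the guarantee of a Boltzmann policy. None can, even for concave rewards, which have no separated modes.

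The obstruction is already present with two actuators. Suppose they must keep $a_1+a_2$ within $\varepsilon$ of a target, and the reward changes only slightly along this ridge. A Boltzmann policy spreads along the ridge and responds to critic error by gently tilting its density. A diagonal Gaussian must have width about $\varepsilon$ in both coordinates. It must also cross the whole ridge when the slope changes by about $\varepsilon$. A critic error of $\varepsilon^2$ therefore moves it by its own width.

A mixture of Gaussians can also respond by changing its weights. We find exactly how much this helps. The table gives the worst-case exponent $p$ in the sample complexity $\kappa^{-1}\varepsilon^{-p}$, in the one-state model with $m$ unknown parameters and $d>m$.

| Actor | Concave rewards | General rewards |
|---|---|---|
| $K\le m$ diagonal components | $4-2(K-1)/m$ | impossible |
| $K\le m$ full-covariance components | $3-(K-1)/m$ | impossible |
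| $K\ge m+1$ components of either type | $2$ | $2$ |

**The contributions are:**

1. Lower bounds giving every entry of the table for small $\varepsilon$ and $\kappa$. For concave rewards, the diagonal bound extends to all factorized components.
2. Actors that match these bounds up to logarithms. The fractional exponents come from folding parameter space so that mixture components move slowly.
3. Corresponding bounds on the tolerable critic error, in the format of the theorem of Hussing et al., where both runs are told their exact disagreement.

## 2 Preliminaries

The action space is $\mathcal A=[-1,1]^d$. We write $|\cdot|$ for the sup norm of a vector and $\|\cdot\|$ for the sup norm of a function. Lipschitz constants, distances and path lengths refer to $|\cdot|$. Positive constants $c,C$ depend only on $d,m,K$ and may change between occurrences.

**Reward families.** A *family* consists of the functions
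$$Q_\theta=\phi_0+\sum_{j=1}^m\theta_j\phi_j,\qquad\theta\in\Theta=[-1,1]^m,$$
where $m\ge1$ and the $\phi_j:\mathcal A\to[-1,1]$ are known and 1-Lipschitz. It is *concave* if every $Q_\theta$ is concave. The loss of a policy $\pi$ is $L_\theta(\pi)=\max Q_\theta-\mathbb E_\pi Q_\theta$.

**Actors.** A *component* is the law of $\tanh(U)$, applied coordinatewise to a nondegenerate Gaussian $U$. An actor class $\Pi$ consists of all mixtures of at most $K$ components. Set $\beta=1$ if the covariances must be diagonal and $\beta=1/2$ if they are unrestricted. Throughout,
$$r=\min\{K-1,m\},\qquad p=2+2\beta\left(1-\frac rm\right).$$

**The Boltzmann benchmark.** If $\nu_s\propto e^{s\xi}\nu_0$, Taylor's formula for the log normalizer gives
$$\mathrm{KL}(\nu_0\|\nu_1)=\int_0^1(1-s)\operatorname{Var}_{\nu_s}(\xi)\,ds. \tag{1}$$
So Boltzmann policies at temperature $\alpha$, with critics that differ by $\delta$, have divergence at most $\delta^2/(2\alpha^2)$. For concave rewards their loss is at most $d\alpha$ (Appendix A.5). Taking $\alpha$ of order $\varepsilon$, they tolerate critic error of order $\sqrt\kappa\,\varepsilon$, and order $\kappa^{-1}\varepsilon^{-2}$ samples suffice.

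## 3 Behavior consistency within an actor class

We measure the cost of consistency in samples and in critic accuracy.

**Definition 3.1.** Fix a family, a class $\Pi$, and $\varepsilon,\kappa>0$.

1. A *learner* adaptively queries $n$ actions, observes $Q_\theta(a)$ plus independent $N(0,1)$ noise, and outputs $\pi\in\Pi$. It may be randomized. Let $n^*$ be the least $n$ for which some learner satisfies, for every $\theta$,
$$\mathbb E\,L_\theta(\pi)\le\varepsilon,\qquad\mathbb E\,\mathrm{KL}(\pi\|\pi')\le\kappa,$$
where $\pi'$ is the output of an independent run.

2. A *rule* maps a continuous critic $Q$ and a number $\delta$ to $\Phi(Q,\delta)\in\Pi$. It *tolerates* $\Delta>0$ if the following holds for every $\theta$ and all critics $Q^{(1)},Q^{(2)}$ within $\Delta$ of $Q_\theta$. With $\delta=\|Q^{(1)}-Q^{(2)}\|$, both policies $\Phi(Q^{(i)},\delta)$ have loss at most $\varepsilon$, and their KL divergence is at most $\kappa$. Let $\Delta^*$ be the supremum of the errors that some rule tolerates, or $0$ if there are none.

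The divergence in part 1 is the quantity $\mathcal V$ of Hussing et al. for a single state. Part 2 covers every way of setting a temperature from the disagreement and then fitting an actor in $\Pi$.

## 4 Limits of Gaussian actors

**Theorem 4.1 (Concave rewards).** *Let $d\ge m+1$. There is a concave family such that, for all $\varepsilon,\kappa\le c$,*
$$n^*\ge c\,\kappa^{-1}\varepsilon^{-p},\qquad\Delta^*\le C\sqrt\kappa\,\varepsilon^{p/2}.$$
*The bounds for $\beta=1$ also hold for mixtures of $K$ arbitrary product distributions.*

*Proof sketch* (full proof in Appendices A.1–A.3). The reward confines actions to an $m$-dimensional ridge, which forces components to have width $O(\varepsilon^\beta)$. The square root for full covariances arises because the ridge is curved before squashing.

As $\theta$ ranges over a cube of side $O(\varepsilon)$, Brouwer's theorem forces a trimmed mean of the policy to sweep a set of constant volume. On a cell where the policy barely changes in total variation, this mean stays near the convex hull of $K$ points. It sweeps volume only $O(\varepsilon^{\beta(m-r)})$ there. Many cells are therefore needed, so the policy must be sensitive to $\theta$. A sensitive policy varies between runs. ∎

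For the actor used by QED, $K=1$ and $\beta=1$, so $p=4$. The bound applies with two actuators and one unknown parameter.

**Theorem 4.2 (General rewards).** *Let $d\ge1$ and $K\le m$. There is a family such that $n^*=\infty$ and $\Delta^*=0$ for all $\varepsilon,\kappa\le c$, for either type of covariance.*

*Proof sketch.* Replace the ridge by finitely many peaks. The trimmed mean now stays near a fixed finite union of simplices of dimension below $m$, however many cells there are. ∎

## 5 Attaining the limits

**Theorem 5.1 (Matching actors).** *Let $d\ge1$, $\varepsilon\le c$ and $\kappa\le1$. Every concave family satisfies*
$$n^*\le C\left(\kappa^{-1}+\log^3(1/\varepsilon)\right)\varepsilon^{-p},\qquad
\Delta^*\ge c\min\left\{\sqrt\kappa,\frac1{\log(1/\varepsilon)}\right\}\varepsilon^{p/2}.$$
*If $K\ge m+1$, concavity is not needed.*

For $\kappa\le\log^{-3}(1/\varepsilon)$, Theorems 4.1 and 5.1 match up to constants.

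The rule in Theorem 5.1 can be applied state by state. Suppose a finite-state MDP with discount $\gamma$ has each $Q^\star(s,\cdot)$ in a known concave family, and every run's critic has a tolerated error. Then $\mathcal V\le\kappa$, and the performance-difference identity bounds the value loss by $\varepsilon/(1-\gamma)$.

### 5.1 Folding parameter space

With $m+1$ components, we can fix one component at each vertex of a triangulation and interpolate the weights. With fewer, the volume argument shows that the components must move. The next lemma lets them move slowly.

**Lemma 5.2 (Folding).** *Let $0\le r\le m$, let $k=m-r$, and let $q\ge1$ be an integer. There are countably many functions $t_j:\mathbb R^m\to[0,1]$ and maps $g_j:U_j=\{t_j>0\}\to\mathbb R^m$ such that:*

1. *each $t_j$ is $C$-Lipschitz, $\sum_jt_j=1$, and at most $r+1$ of the $t_j$ are positive at any point;*
2. *$|g_j(y)-y|\le Cq^k$ on $U_j$;*
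3. *$|g_j(y)-g_j(y')|\le q^{-r}|y-y'|$ whenever the segment $[y,y']$ lies in $U_j$.*

*If $r=m$, the $g_j$ are constant.*

*Proof sketch* (Appendix A.4). For $m=2$ and $r=1$, take the $U_j$ to be zigzag stripes with amplitude of order $q$ and period one. Advancing one period inside a stripe takes a path of length of order $q$. A point can therefore track $y$, to within $O(q)$, at speed $1/q$. In general we nest $k$ zigzags and apply the resulting function to $r$ overlapping windows of coordinates. Each window gains another factor of $q$. ∎

*Proof sketch of Theorem 5.1* (Appendices A.5–A.6). We first build a single component whose KL divergence changes on the scale $\varepsilon^{1+\beta}$ of critic error. We then measure the estimated parameters in units of $h=\varepsilon q^{-k}$, take mixture weights from $t_j$, and fit component $j$ to the parameters $hg_j$. The tracking error costs $O(\varepsilon)$ in loss. When $q^m\approx\varepsilon^{-\beta}$, weights and components both change on the scale $h\approx\varepsilon^{p/2}$. ∎

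### 5.2 Limitations

The results concern small $\varepsilon$ and $\kappa$ in fixed dimension, and the constants can be exponential in $m$. A logarithmic gap remains at fixed $\kappa$. The full-covariance lower bound uses the curvature of $\tanh$, and does not cover clipped Gaussian, flow or diffusion actors. Our matching actors are not produced by the soft actor-critic update, and we do not claim that this update attains the rates.

## 6 Related work

**Stable policy selection.** The stability of Boltzmann selection goes back to the exponential mechanism (McSherry and Talwar, 2007). Epasto et al. (2020) study optimal smoothness of soft-max rules, and Karbasi et al. (2023) use soft-max for approximately replicable tabular RL. Like the theorem of Hussing et al., these results concern distributions on a finite action set. He et al. (2026) study mixture actors, including squashed Gaussian mixtures, in entropy-regularized actor-critic methods.

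**Reproducible optimization.** The closest quantitative result is that of Ahn et al. (2022). They show that $\varepsilon$-accurate stochastic first-order convex optimization with $T$ steps has squared cross-run deviation $\Theta(1/(T\varepsilon^2))$. Dividing by a squared actor width $\varepsilon^2$ suggests our exponent 4. Their outputs are points, so the choice of widths, correlations and mixture weights does not arise there.

**Topological obstructions.** Topological arguments limit replicability without shared randomness (Chase et al., 2023; Dixon et al., 2023; Hopkins et al., 2025). Theorem 4.2 belongs to this line, and its threshold $m+1$ parallels the optimal list size for estimating $m$ coin biases. The intermediate exponents for concave rewards are, to our knowledge, new.

**Coloring cubes.** The Hex theorem (Gale, 1979) and the waist theorem of Karasev (2011) force large monochromatic components in colored cubes. Lemma 5.2 concerns path lengths inside such components. Its nested zigzags are in the spirit of Nash's (1954) corrugations.

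## 7 Conclusion

Temperature alone cannot give a squashed Gaussian actor the consistency guarantee of a Boltzmann policy. For concave $m$-parameter rewards with $d>m$, a single diagonal component doubles the worst-case sample exponent from 2 to 4. Each additional component removes exactly $2/m$ from it, until $m+1$ components close the gap. Whether gradient-trained mixture actors realize these gains remains open.

## A Proofs

Throughout, $\varepsilon$ is sufficiently small in terms of $d,m,K$.

### A.1 The hard families

Take $b>0$, a compact set $F\subset\mathcal A$, and a 1-Lipschitz map $x:\mathcal A\to[-2,2]^m$ with $\{\pm b\}^m\subseteq x(F)\subseteq[-b,b]^m$. Define the family
$$Q_\theta(a)=-\tfrac12\operatorname{dist}(a,F)+\tfrac1{4m}\langle\theta,x(a)\rangle.$$
It satisfies $\|Q_\theta-Q_{\theta'}\|\le|\theta-\theta'|/2$. Comparing $a$ with a nearest point of $F$ shows that $\max Q_\theta=b|\theta|_1/(4m)$ and
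$$\max Q_\theta-Q_\theta(a)\ge\max\left\{\frac{\operatorname{dist}(a,F)}4,\ \frac{b|\theta|_1-\langle\theta,x(a)\rangle}{4m}\right\}. \tag{2}$$
We use two instances.

- **Ridge.** Let $d\ge m+1$, $b=1/(4m)$ and $x_i(a)=a_i-1/2$. Let $F$ be the set where $|x(a)|\le b$ and $\sum_{i\le m+1}(a_i-1/2)=0$. Since $F$ is convex, the family is concave. On $F$, the first $m+1$ coordinates lie in $[1/4,3/4]$.
- **Peaks.** Let $b=2^{-m-2}$, let $\Gamma$ consist of $2^m$ equally spaced points from $0$ to $1/2$, and let $F=\{a:a_1\in\Gamma\}$. Let $x$ depend only on $a_1$, map $\Gamma$ onto $\{\pm b\}^m$, interpolate linearly, and be constant on each side of $[0,1/2]$.

Put $\eta=1/(16K)$.

**Lemma A.1.** *If $\pi\in\Pi$ and $L_\theta(\pi)\le3\varepsilon$, there are at most $K$ centers in $\mathbb R^m$ such that $x(a)$ lies within $\sigma$ of a center with $\pi$-probability at least $1-2\eta$. For the ridge, $\sigma=C\varepsilon^\beta$, and arbitrary product components are allowed when $\beta=1$. For the peaks, $\sigma=C\varepsilon$ and the centers lie in $\{\pm b\}^m$.*

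*Proof.* Let $M=12m/\eta^2$ and $T=\{a:\operatorname{dist}(a,F)\le M\varepsilon\}$. By (2) and Markov's inequality, $\pi(T^c)\le\eta^2/m$. Components $G$ with $G(T^c)>\eta/m$ thus have total weight at most $\eta$. For each other component, we find a center that captures mass $1-\eta$.

*Ridge, product components.* On $T$ we have $|\sum_{i\le m+1}(a_i-1/2)|\le w$, where $w=(m+1)M\varepsilon$. By independence and Fubini's theorem, each $a_i$ with $i\le m$ lies in a fixed interval of length $2w$ with probability at least $1-\eta/m$. A union bound finishes this case.

*Ridge, full covariance.* Let $U$ be the first $m+1$ coordinates before squashing, and let $\psi(U)=\sum_i(\tanh U_i-1/2)$. On $T$ we have $|\psi(U)|\le w$, and $U$ lies in the box where all $\tanh U_i\in[1/8,7/8]$. On this box $\tanh''\le-1/5$, so $\psi$ has second derivative at most $-1/5$ along every line with Euclidean unit speed.

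On the part of such a line inside the box, the slope lies in $[-\sqrt w,\sqrt w]$ on an interval of length at most $10\sqrt w$. On each of the two remaining intervals, the set $\{|\psi|\le w\}$ has length at most $2\sqrt w$.

Let $s^2$ be the top eigenvalue of the covariance of $U$. Conditioning on the part of $U$ orthogonal to a top eigenvector gives
$$\frac12\le G(T)\le\frac{14\sqrt w}{s\sqrt{2\pi}}.$$
Hence $s\le C\sqrt\varepsilon$. Apply Chebyshev's inequality and the fact that $\tanh$ is 1-Lipschitz.

*Peaks.* The event $T$ confines $U_1$ to a set of length $C\varepsilon$, so $U_1$ has standard deviation at most $C\varepsilon$. Thus $a_1$ lies in an interval of length $C\varepsilon$ with probability at least $1-\eta$. Since $G(T)\ge1/2$, this interval comes within $M\varepsilon$ of a point of $\Gamma$. Use the image of that point under $x$ as the center. ∎

### A.2 The volume argument

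Let $R=65mK^2\varepsilon/b\le1$ and $\Theta_0=[-R,R]^m$.

**Proposition A.2.** *Suppose distributions $P_\theta$ on $\mathcal A$, indexed by $\theta\in\Theta_0$, satisfy:*

1. *$L_\theta(P_\theta)\le\varepsilon$;*
2. *$\mathrm{TV}(P_\theta,P_{\theta'})\le\lambda|\theta-\theta'|$ for some finite $\lambda$;*
3. *each $P_\theta$ is within total variation $\eta$ of some $\pi\in\Pi$ with $L_\theta(\pi)\le3\varepsilon$.*

*For the ridge, $\lambda\ge c\varepsilon^{-p/2}$. For the peaks with $K\le m$, no such distributions exist.*

*Proof.* First suppose $r=m$. By (2), the mean of $x_1$ is at least $b/2$ at $\theta=Re_1$ and at most $-b/2$ at $\theta=-Re_1$. These two distributions are at total variation at least $b/4$. So $\lambda\ge c/\varepsilon$, as required.

Now suppose $r=K-1<m$. Let $\bar P_\theta$ be the law of $x(a)$ under $P_\theta$. Split $\Theta_0$ into
$$N\le(1+2R\lambda/\eta)^m$$
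cubic cells of side at most $\eta/\lambda$. Apply condition 3 and Lemma A.1 at one point of each cell. This gives the cell a union $Y$ of at most $K$ closed cubes of radius $\sigma$, with $\bar P_\theta(Y^c)\le4\eta$ throughout the cell.

*A trimmed mean.* With $B(z,2\sigma)$ the closed cube of radius $2\sigma$ about $z$, set
$$\omega_\theta(z)=\bigl(\bar P_\theta(B(z,2\sigma))-4\eta\bigr)_+,\qquad
f(\theta)=\frac{\int z\,\omega_\theta(z)\,d\bar P_\theta(z)}{\int\omega_\theta\,d\bar P_\theta}.$$
Some cube of $Y$ has mass at least $1/(2K)$, and $\omega_\theta\ge1/(4K)$ on that cube. The denominator is therefore at least $1/(8K^2)$. The definition of $f$ does not involve the cells, and condition 2 makes $f$ continuous.

If $\omega_\theta(z)>0$, then $B(z,2\sigma)$ meets $Y$. So on each cell, $f$ stays within $3\sigma$ of the convex hull of that cell's centers. This hull has dimension at most $r$. Since $f$ takes values in $[-2,2]^m$, the image of a cell has volume at most $C\sigma^{m-r}$.

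*The image contains a cube.* The reweighting has density at most $8K^2$, and the left side of (2) is nonnegative. Condition 1 therefore gives
$$b|\theta|_1-\langle\theta,f(\theta)\rangle\le32mK^2\varepsilon.$$
Fix $z$ with $|z|\le b/2$. On the boundary of $\Theta_0$,
$$\langle\theta,f(\theta)-z\rangle\ge bR/2-32mK^2\varepsilon>0.$$
By Brouwer's theorem, some $\theta$ equals the Euclidean projection of $\theta-f(\theta)+z$ onto $\Theta_0$. As $0\in\Theta_0$, the projection inequality gives $\langle\theta,f(\theta)-z\rangle\le0$. This $\theta$ is thus interior, and $f(\theta)=z$.

*Comparing volumes.* For the ridge we obtain $b^m\le CN\sigma^{m-r}$. Hence
$$1+C\varepsilon\lambda\ge c\,\varepsilon^{-\beta(1-r/m)}.$$
The right side tends to infinity as $\varepsilon\to0$, so $\lambda\ge c\varepsilon^{-p/2}$.

For the peaks, every hull is spanned by at most $m$ points of $\{\pm b\}^m$. The whole image of $f$ then has volume at most $C\varepsilon$, which is less than $b^m$. This is a contradiction. ∎

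### A.3 Proof of Theorems 4.1 and 4.2

We show that a learner yields the hypotheses of Proposition A.2 with $\lambda=\sqrt{n\kappa}$, and that a rule yields them with $\lambda=C\sqrt\kappa/\Delta$. Both theorems follow.

*Learners.* Let $P_\theta=\mathbb E_\theta\pi$. Condition 1 holds by linearity.

By convexity and Pinsker's inequality, $\mathbb E\,\mathrm{TV}(\pi,P_\theta)\le\sqrt{\kappa/2}$. Markov's inequality gives a realization of $\pi$ with loss at most $3\varepsilon$ and distance at most $3\sqrt{\kappa/2}$ from $P_\theta$. This is condition 3 when $\kappa$ is small.

For condition 2 we use the argument of Chapman and Robbins (1951). For any measurable $E\subseteq\mathcal A$,
$$\operatorname{Var}_\theta\pi(E)=\tfrac12\mathbb E(\pi(E)-\pi'(E))^2\le\kappa/4.$$
Consider the likelihood ratio of the whole transcript under $\theta'$ against $\theta$. Conditioning one query at a time bounds its second moment by $\exp(n\|Q_\theta-Q_{\theta'}\|^2)$. Cauchy–Schwarz gives
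$$|P_{\theta'}(E)-P_\theta(E)|^2\le\frac\kappa4\left(e^{n|\theta-\theta'|^2/4}-1\right).$$
Subdividing the segment from $\theta$ to $\theta'$ and passing to the limit proves condition 2.

*Rules.* A rule that tolerates an error tolerates every smaller one, so assume $\Delta\le1$. Put $\delta=\Delta/2$. Take the standard (Kuhn) triangulation of a cubic grid on $\Theta$ with spacing in $[\Delta/3,\Delta/2]$. Define $P_\theta$ by linear interpolation of the policies $\Phi(Q_v,\delta)$ at the vertices $v$.

Let $v,v'$ be vertices of a simplex containing $\theta$. The functions $Q_v,Q_{v'},Q_\theta$ are pairwise within $\Delta/4$. The sphere of radius $\delta$ about $Q_v$ in $C(\mathcal A)$ is connected. On it, the distance to $Q_{v'}$ takes both values $\delta\pm\|Q_v-Q_{v'}\|$. So some critic $Q'$ is at distance exactly $\delta$ from both $Q_v$ and $Q_{v'}$, and it lies within $\Delta$ of $Q_\theta$.

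Apply the guarantee to the pairs $(Q_v,Q')$ and $(Q_{v'},Q')$. Both vertex policies have $L_\theta\le\varepsilon$. By Pinsker's inequality they are within total variation $\sqrt{2\kappa}$ of each other. All three conditions follow for small $\kappa$. ∎

### A.4 Proof of Lemma 5.2

The Kuhn triangulation of $\mathbb R^r$ has a hat function at each vertex $z\in\mathbb Z^r$. These functions are $C$-Lipschitz and sum to one. At most $r+1$ are positive at any point, and the hat at $z$ is positive only at distance less than one from $z$.

If $r=m$, use the hats as the $t_j$ and their vertices as the $g_j$. If $r=0$, use $t=1$ and $g(y)=y$. Assume now that $0<r<m$. Put $\ell=5q$, and write $\operatorname{osc}$ for maximum minus minimum along a compact path.

*One window.* Let $Z(u)=8\operatorname{dist}(u,\mathbb Z)$. It takes every value of $[0,4]$ on every closed interval of length one. For $w=(w_0,\dots,w_k)$, define
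$$u_0=w_0,\qquad u_i=w_i/\ell^i+Z(u_{i-1}),\qquad W(w)=u_k.$$
The function $W$ is $C$-Lipschitz, uniformly in $q$.

Consider a path with $\operatorname{osc}W\le2$. Then $\operatorname{osc}w_k\le6\ell^k$. Moreover, for $1\le i\le k$,
$$\operatorname{osc}w_{i'}\le\ell^{i'}\text{ for all }i'\ge i\quad\Longrightarrow\quad\operatorname{osc}w_{i-1}\le5\ell^{i-1}. \tag{3}$$
Indeed, $\operatorname{osc}u_{i'}\le2$ and $\operatorname{osc}w_{i'}\le\ell^{i'}$ imply $\operatorname{osc}Z(u_{i'-1})\le3$. By continuity this forces $\operatorname{osc}u_{i'-1}<1$. Descend from $i'=k$ to $i'=i$. Then (3) follows from the definition of $u_{i-1}$ and the bound $\operatorname{osc}Z\le4$.

*Overlapping windows.* For $1\le j\le r$ and $0\le i\le k$, set
$$w^{(j)}_i=y_{j+k-i},\qquad H_j(y)=W(w^{(j)}).$$
Note that $w^{(j)}_i=w^{(j-1)}_{i-1}$ for $j\ge2$ and $i\ge1$. Fix a path of length $T$ on which every $H_j$ has oscillation at most 2. We claim that, for $1\le i\le k$,
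$$\operatorname{osc}w^{(j)}_{i-1}\le5\ell^{i-1}\quad\text{on every subpath of length at most }\ell^iq^{j-1}. \tag{4}$$

For $j=1$, the length bound gives the hypothesis of (3) directly. For $j\ge2$, split the subpath into $q$ pieces of length at most $\ell^iq^{j-2}$. For each $i'\ge i$, the claim for $j-1$ bounds the oscillation of $w^{(j)}_{i'}=w^{(j-1)}_{i'-1}$ on each piece by $5\ell^{i'-1}$. The total is at most $5q\ell^{i'-1}=\ell^{i'}$, so (3) applies. This proves (4).

Now take $j=r$ and split the whole path into at most $1+T/(\ell^iq^{r-1})$ pieces. We get
$$\operatorname{osc}y_{m-i+1}\le5\ell^{i-1}+q^{-r}T\qquad(1\le i\le k).$$
The remaining coordinates are $y_j=w^{(j)}_k$ for $j\le r$, and each oscillates by at most $6\ell^k$. So the endpoints of the path satisfy
$$|y-y'|\le6\ell^k+q^{-r}T. \tag{5}$$

*The partition of unity.* Compose each hat function with $H=(H_1,\dots,H_r)$. Restrict the result to one connected component $U$ of its positivity set, and extend by zero. Let the $t_j$ be all functions obtained in this way. They remain $C$-Lipschitz, since a segment leaving $U$ passes through a zero. This gives property 1.

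Every path in $U$ satisfies (5). Let $d_U$ be the shortest-path metric of $U$. Following McShane (1934), define the $i$th coordinate of $g$ on $U$ by
$$g(y)_i=\inf_{y'\in U}\{y'_i+q^{-r}d_U(y,y')\}.$$
By (5), this lies in $[y_i-6\ell^k,y_i]$. It is $q^{-r}$-Lipschitz for $d_U$. These are properties 2 and 3. ∎

### A.5 A single component

**Lemma A.3.** *To each member $Q$ of a concave family one can assign a component $G[Q]$ of type $\beta$ such that, for all members $Q,Q'$:*

1. *$G[Q]$ has loss at most $C\varepsilon$ for $Q$;*
2. *$\mathrm{KL}(G[Q]\|G[Q'])\le C\varepsilon^{-4}$;*
3. *$\mathrm{KL}(G[Q]\|G[Q'])\le C\rho^2$ whenever $\rho=\|Q-Q'\|/\varepsilon^{1+\beta}\le c$.*

*Properties 1 and 2 can be achieved with diagonal components for any family.*

*Proof.* Members of a family are $(m+1)$-Lipschitz, and squashing does not change KL divergence. For the last assertion, let $a^*$ maximize $Q$ and squash $N(\operatorname{artanh}((1-\varepsilon)a^*),\varepsilon^2I)$.

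Now let $Q$ be concave, and put $\chi=\max Q-Q$. Let $\nu\propto e^{Q/\varepsilon}$ on $\mathcal A$, with mean $\mu$ and covariance $\Sigma$. Contracting $\mathcal A$ toward a maximizer and using convexity of $\chi$ shows that $s^d\int e^{-s\chi}$ is nondecreasing in $s$. Differentiating at $s=1/\varepsilon$ gives the standard bound $\mathbb E_\nu\chi\le d\varepsilon$ (cf. Kalai and Vempala, 2006).

Put $u=\operatorname{artanh}\mu$, $D=\operatorname{diag}(1-\mu_i^2)$ and $V=D^{-1}\Sigma D^{-1}$. Let $G[Q]$ be the squashing of $N(u,S)$, where
$$S=\varepsilon^2I\quad(\beta=1),\qquad S=\varepsilon^2I+\varepsilon V\quad(\beta=1/2).$$
Primes denote the same objects for $Q'$. With $t=\|Q-Q'\|/\varepsilon$, the density ratio $\nu'/\nu$ lies in $[e^{-2t},e^{2t}]$. So does each ratio $(1\pm\mu'_i)/(1\pm\mu_i)$, because $1\pm a_i\ge0$. Hence
$$|u-u'|\le2t\le C/\varepsilon.$$

*Diagonal case.* Jensen's inequality gives $\chi(\mu)\le d\varepsilon$, and property 1 follows. The divergence is $|u-u'|_2^2/(2\varepsilon^2)\le2d\rho^2$, which gives properties 2 and 3.

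*Full covariance: loss.* A real log-concave variable $X$ with mean zero and variance one has $\Pr(X\ge0)\ge1/e$ and density at most 1 (Lovász and Vempala, 2007, Lemmas 5.4–5.5). So $\Pr(X\ge1/6)>1/6$. This applies to standardized linear functionals under $\nu$, since marginals of log-concave laws are log-concave.

The closed convex set $\{a\in\mathcal A:\chi(a)\le6d\varepsilon\}$ has $\nu$-mass at least $5/6$. It therefore contains the ellipsoid
$$\mathcal E=\{\mu+\Sigma^{1/2}z:|z|_2\le1/6\},$$
since a separating functional would otherwise contradict the last inequality. From $\mathcal E\subseteq\mathcal A$ we get $\sqrt{\Sigma_{ii}}\le6(1-|\mu_i|)$, and so $V\preceq36dI$. Thus $\varepsilon^2I\preceq S\preceq CI$, and the Gaussian KL formula gives property 2.

With independent standard Gaussian vectors $z,z'$, a sample from $G[Q]$ is
$$\tanh\left(u+\sqrt\varepsilon D^{-1}\Sigma^{1/2}z+\varepsilon z'\right).$$
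Since $|\tanh''|\le1$ and $V\preceq CI$, its expected distance from $\mu+\sqrt\varepsilon\,\Sigma^{1/2}z$ is at most $C\varepsilon$. The latter point lies outside $\mathcal E$ with probability at most $36d\varepsilon$. As $\chi$ is bounded and Lipschitz, property 1 follows.

*Full covariance: stability.* Here $\rho=t/\sqrt\varepsilon$. Write $|z|_A=(z^\top Az)^{1/2}$. The density ratio gives $e^{-2t}\Sigma\preceq\Sigma'\preceq e^{2t}\Sigma$ and $DD'^{-1}=I+O(t)$. Since $V\preceq CI$, it follows that $\bigl||z|_{V'}-|z|_V\bigr|\le Ct|z|_2$. Therefore
$$\bigl||z|_{S'}-|z|_S\bigr|\le C\sqrt\varepsilon\,t|z|_2\le C\rho|z|_S.$$
The eigenvalues of $S^{-1}S'$ are thus $1+O(\rho)$.

Cauchy–Schwarz gives $|\mu'-\mu|_{\Sigma^{-1}}\le\|\nu'/\nu-1\|\le Ct$. Expanding the logarithms in $\operatorname{artanh}$ gives $u'-u=D^{-1}(\mu'-\mu)+O(t^2)$. Using $S\succeq\varepsilon V$ for the first term and $S\succeq\varepsilon^2I$ for the second,
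$$|u'-u|_{S^{-1}}\le Ct/\sqrt\varepsilon+Ct^2/\varepsilon\le C\rho.$$
The Gaussian KL formula now gives property 3. ∎

### A.6 Proof of Theorem 5.1

*Coordinates.* Choose actions $a^1,\dots,a^m$ such that $\|\phi\|\le\sum_i|\phi(a^i)|$ for every $\phi$ in the span of $\phi_1,\dots,\phi_m$. To obtain them, maximize the absolute determinant of the evaluation matrix of a basis, apply Cramer's rule, and pad with arbitrary actions. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

Write $\operatorname{ev}(Q)=(Q(a^i))_{i\le m}$. For $v\in\mathbb R^m$, let $Q^v$ be the member of the family whose evaluation vector is the Euclidean projection of $v$ onto the compact convex set $\{\operatorname{ev}(Q_\theta):\theta\in\Theta\}$. Then
$$\|Q^v-Q^{v'}\|\le C|v-v'|,\qquad Q^{\operatorname{ev}(Q_\theta)}=Q_\theta.$$

*The actor.* Set $k=m-r$, $q=\lceil\varepsilon^{-\beta/m}\rceil$ and $h=\varepsilon q^{-k}$, so that $c\varepsilon^{p/2}\le h\le\varepsilon$. Take $t_j,g_j$ from Lemma 5.2. For $y=v/h$, define
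$$\pi_v=\sum_{j:\,t_j(y)>0}w_j\,G\bigl[Q^{hg_j(y)}\bigr],\qquad w_j\propto e^{-1/t_j(y)}.$$
This mixture has at most $r+1\le K$ components. Since $|hg_j(y)-v|\le Chq^k=C\varepsilon$, Lemma A.3 gives
$$L_\theta(\pi_v)\le C\bigl(\varepsilon+|v-\operatorname{ev}(Q_\theta)|\bigr). \tag{6}$$

*Divergence.* We claim that, with $\tau=|v-v'|/h>0$,
$$\mathrm{KL}(\pi_v\|\pi_{v'})\le C\left(\tau^2+\varepsilon^{-4}e^{-c/\tau}\right). \tag{7}$$
By Lemma A.3 and joint convexity, any two mixtures of our components have divergence at most $C\varepsilon^{-4}$. We may therefore assume that $\tau$ is below a small constant.

Put $y'=v'/h$, and abbreviate $t_j=t_j(y)$ and $t'_j=t_j(y')$. Let $\Lambda$ be the Lipschitz constant in Lemma 5.2, and let
$$J=\{j:\min(t_j,t'_j)>\Lambda\tau\}.$$
Some index has $t_j\ge1/(r+1)$. It lies in $J$ and has $t'_j\ge1/(2r+2)$. This index bounds every normalizer below by a constant.

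For $j\notin J$, both $t_j$ and $t'_j$ are at most $2\Lambda\tau$. Each mixture thus has weight at most $\zeta=Ce^{-1/(2\Lambda\tau)}\le1$ outside $J$. Let $\pi_J,\pi'_J$ be the two mixtures restricted to $J$ and renormalized. Each original mixture is $1-\zeta$ times its restriction plus $\zeta$ times another mixture of our components. Joint convexity gives
$$\mathrm{KL}(\pi_v\|\pi_{v'})\le\mathrm{KL}(\pi_J\|\pi'_J)+C\zeta\varepsilon^{-4}.$$
The first term is at most the divergence between the renormalized weights plus the largest divergence between corresponding components.

For the weights, put $\bar t_j=\max(t_j,t'_j)$. On $J$ we have $\min(t_j,t'_j)\ge\bar t_j/2$, so
$$|1/t_j-1/t'_j|\le2\Lambda\tau/\bar t_j^{\,2}.$$
Each interpolating distribution in (1) gives index $j$ mass at most $Ce^{-1/\bar t_j}$. The weights therefore have divergence at most
$$C\tau^2\sum_{j\in J}\bar t_j^{\,-4}e^{-1/\bar t_j}\le C\tau^2.$$

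For the components, $j\in J$ implies $[y,y']\subset U_j$. By Lemma 5.2, the two functions defining component $j$ differ by at most
$$Chq^{-r}\tau=C\varepsilon q^{-m}\tau\le C\varepsilon^{1+\beta}\tau.$$
By Lemma A.3, the components have divergence at most $C\tau^2$. When $r=m$ they are identical, so only properties 1 and 2 of that lemma are used and concavity is unnecessary. This proves (7).

*The rule.* Take $\Phi(Q,\delta)=\pi_{\operatorname{ev}(Q)}$ and
$$\Delta=c\,h\min\{\sqrt\kappa,1/\log(1/\varepsilon)\}.$$
Then $\tau\le2\Delta/h$. If the constant in $\Delta$ is small enough, the second term of (7) is at most $C\tau^2$ and the divergence is at most $\kappa$. By (6), the loss is at most $C\varepsilon$.

*The learner.* Query each $a^i$ exactly $\lfloor n/m\rfloor$ times, let $\hat v$ be the vector of sample means, and output $\pi_{\hat v}$. Put $s=1/(h\sqrt n)$. For two independent runs, $\Pr(\tau>z)\le2me^{-cz^2/s^2}$. Hence $\mathbb E\tau^2\le Cs^2$. Splitting at $\tau=s^{2/3}$ also gives
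$$\mathbb E\,e^{-c/\tau}\le Ce^{-c's^{-2/3}}$$
for another constant $c'>0$.

Take
$$n=\left\lceil Ch^{-2}\left(\kappa^{-1}+\log^3(1/\varepsilon)\right)\right\rceil$$
with $C$ large. Then $\varepsilon^{-4}e^{-c's^{-2/3}}\le e^{-c's^{-2/3}/2}=O(s^2)$, so (7) bounds the expected divergence by $\kappa$. By (6), the expected loss is $O(\varepsilon+n^{-1/2})=O(\varepsilon)$.

Replacing $\varepsilon$ by $\varepsilon/C$ in both constructions completes the proof. ∎
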